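# A Short Proof of the Asymptotic Loss and Mean Efficiency of the $GC_p$ Criterion in Normal Multivariate Linear Regression Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yanagihara (2020) gave conditions under which the generalized $C_p$ ($GC_p$) criterion is asymptotically loss and mean efficient, whether or not the number of responses grows with the sample size. We give a short, self-contained proof of both theorems. It rests on two facts. First, an affine transform of the criterion is asymptotically equivalent to the risk with a reweighted variance term. Second, one comparison with the full model bounds the second moment of the loss of the selected model. The proof needs no earlier consistency theorem, no rates for selection probabilities, and no limiting optimal model. It also covers ties between optimal models, and it shows that the high-dimensionality-adjusted criterion is efficient without any upper bound on the growth of the signal.

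*Key words:* Generalized $C_p$ criterion, High-dimensionality, Loss efficiency, Mean efficiency, Uniform integrability, Variable selection.

## 1. Introduction

Multivariate linear regression predicts several responses from one set of explanatory variables, and the quality of the prediction depends on which variables are kept. Let $Y$ be the $n\times p$ response matrix and $X$ a non-random $n\times k$ design of rank $k$, where $n-p-k-1>0$. For $j\subseteq\omega=\{1,\dots,k\}$, write $k_j$ for the size of $j$ and $X_j$ for the corresponding columns of $X$. Model $j$ regresses $Y$ on $X_j$, and $\omega$ is the full model. The data come from the true model $j_*$:

$$Y\sim N_{n\times p}(X_*\Theta_*,\ \Sigma_*\otimes I_n),\qquad X_*=X_{j_*},\tag{1}$$

with $\Sigma_*$ positive definite.

The $GC_p$ criterion (Atkinson, 1980; Nagai *et al.*, 2012) adds a penalty $\alpha pk_j$ to a standardized residual sum of squares. Its special cases include $C_p$ (Mallows, 1973; Sparks *et al.*, 1983) and the modified $C_p$ (Fujikoshi and Satoh, 1997). We keep $k$ and $j_*$ fixed, let $p$ and $\alpha$ depend on $n$, and take all limits as

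$$n\to\infty,\qquad p/n\to c_0\in[0,1).\tag{2}$$

The dimension $p$ need not diverge. The parameters are nested in $p$: a further response appends a column to $\Theta_*$, and a row and a column to $\Sigma_*$.

A criterion is consistent if it selects $j_*$ with probability tending to one. It is efficient if it asymptotically predicts as well as the best candidate (Shibata, 1981; Li, 1987; Shao, 1997). Consistency of $C_p$-type criteria for large $p$ was studied by Fujikoshi *et al.* (2014), Yanagihara (2016a) and Bai *et al.* (2018). Efficiency under (2) is due to Yanagihara (2020), cited below as Y20. In a different high-dimensional setting, Imori (2023) obtained conditions for both kinds of efficiency and applied them to the modified $C_p$. Framework (2) also includes fixed $p$, where the modified $C_p$ is in general not efficient (Y20, Section 4).

The proof in Y20 constructs a limiting optimal model, shows that the criterion selects it, and bounds the probabilities of selecting underspecified models to every polynomial order. It uses fourteen lemmas. It imports a consistency theorem and probability limits from Yanagihara (2016a), and probability and higher-moment bounds from Yanagihara (2016b) and Oda and Yanagihara (2019). Our aim is to prove Theorems 1 and 2 and Corollary 1 of Y20 from four short lemmas, with none of these imports.

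The individual tools are classical. Lemma 2 is the reduction behind Hotelling's $T^2$ (Muirhead, 1982, Theorem 3.2.12), and the resulting chi-square ratios were already applied to $GC_p$ by Yanagihara (2016b) and Oda and Yanagihara (2019). Deducing efficiency from a relative approximation of the criterion is the method of Shibata, Li and Shao. Comparing the selected model with a fixed competitor is the usual first step toward an oracle inequality (e.g., Birgé and Massart, 2001). The simplification lies in Lemmas 3 and 4, each of which serves all cases of the theorems at once.

Section 2 fixes the notation and assumptions, and Section 3 states the results. Section 4 gives an example with no limiting optimal model. All proofs are in the Appendix.

## 2. Formulation of the Two Efficiency Properties

Let $\mathcal J$ be the set of all subsets of $\omega$. Put $\mathcal J_+=\{j\in\mathcal J: j\supseteq j_*\}$ and $\mathcal J_-=\mathcal J\setminus\mathcal J_+$. The assumptions of Y20 are:

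**A1.** $j_*\in\mathcal J$.

**A2.** $X'X/n$ converges to a positive definite matrix.

**A3.** $n^{-\epsilon}\Theta_*\Sigma_*^{-1}\Theta_*'\to O$ for some $\epsilon\in\mathbb N$.

We also use two conventions that are implicit in Y20. First, $j_*\ne\emptyset$, since otherwise the denominators in Definitions 1 and 2 vanish. Second, every row $\theta_a'$ ($a\in j_*$) of $\Theta_*$ is nonzero. This is equivalent to the statement in Y20 that the noncentrality matrix vanishes only on $\mathcal J_+$.

Let $P_j$ be the orthogonal projection onto the column space of $X_j$, with $P_\emptyset=O$. Put $N=n-k$ and $S_\omega=Y'(I_n-P_\omega)Y/N$. For $\alpha>0$, the criterion is

$$GC_p(j|\alpha)=\operatorname{tr}\{Y'(I_n-P_j)YS_\omega^{-1}\}+\alpha pk_j=Np+T_j+\alpha pk_j,\tag{3}$$

where

$$Q_j=P_\omega-P_j,\qquad T_j=\operatorname{tr}(Y'Q_jYS_\omega^{-1}).$$

This is equation (7) of Y20, with the unbiased estimator $S_j$ there having divisor $n-k_j$. Note that $Q_j$ is an orthogonal projection of rank $k-k_j$.

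Standardize the data as

$$Z=Y\Sigma_*^{-1/2}=M+\mathcal E,\qquad M=X_*\Theta_*\Sigma_*^{-1/2},$$

so that $\mathcal E$ has independent $N(0,1)$ entries. With $\|\cdot\|$ the Frobenius norm, the squared bias of model $j$ is

$$b_j=\|(I_n-P_j)M\|^2=\|Q_jM\|^2 .$$

It is written $n\delta_j$ in Y20, and it is zero for $j\in\mathcal J_+$. The loss and the risk are

$$\mathcal L(j)=\|M-P_jZ\|^2=b_j+\|P_j\mathcal E\|^2,\qquad \mathcal R(j)=E[\mathcal L(j)]=b_j+pk_j .$$

Let $\hat j_\alpha$, $\hat j_{\rm LE}$ and $j_{\rm ME}$ minimize $GC_p(\cdot|\alpha)$, $\mathcal L$ and $\mathcal R$ over $\mathcal J$, with ties broken by any fixed rule.

**Definition 1.** *The criterion is asymptotically loss efficient if $\mathcal L(\hat j_\alpha)/\mathcal L(\hat j_{\rm LE})\xrightarrow{p}1$.*

**Definition 2.** *The criterion is asymptotically mean efficient if $E[\mathcal L(\hat j_\alpha)]/\mathcal R(j_{\rm ME})\to1$.*

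## 3. Main Results

### 3.1. Asymptotic Loss Efficiency

Put

$$t=\frac{n}{n-p},\qquad h=\frac{\alpha}{t}-1,\qquad \mathcal R_w(j)=b_j+wpk_j .$$

Thus $t\to1/(1-c_0)$ and $\mathcal R_1=\mathcal R$. The conditions of Y20 on the penalty are:

**C1.** $\sqrt p\,(\alpha-t)\to\infty$, or equivalently $h\sqrt p\to\infty$.

**C2.** $p(\alpha-t)/b_j\to0$ for every $j\in\mathcal J_-$.

**C3.** $p\alpha/n\to2c_0/(1-c_0)$.

Let $\xi_*$ be the set of $a\in j_*$ for which $\theta_a'\Sigma_*^{-1}\theta_a$ is bounded in $p$. Both theorems of Y20 have the following hypothesis.

**H.** If $\xi_*=\emptyset$ or $c_0=0$, then C1 and C2 hold. If $\xi_*\neq\emptyset$ and $c_0\ne0$, then C3 holds.

The first lemma is deterministic and extracts all that we need from H (see Appendix A.1).

**Lemma 1.** *Assume A1 and A2.*

*(1) There is $c\in(0,1]$ such that, for large $n$, $b_j\ge cn$ for all $j\in\mathcal J_-$. Consequently $\mathcal R_w(j)\ge\min(cn,wp)$ for all $j\in\mathcal J$ and $w>0$, and $\mathcal R(j)\ge cp$.*

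*(2) Condition H implies C1 and at least one of the following:*

- *Case I: $\alpha p/b_j\to0$ for every $j\in\mathcal J_-$.*
- *Case II: $p\to\infty$ and $h\to1$.*

The second lemma replaces the matrix $S_\omega^{-1}$ by scalars (see Appendix A.2).

**Lemma 2.** *Assume A1, and put $m=N-p+1$. There is a family of at most $k2^k$ random variables, each distributed as $\chi^2_m/N$, whose minimum $V_{\min}$ and maximum $V_{\max}$ satisfy, almost surely,*

$$\frac{\|Q_jZ\|^2}{V_{\max}}\le T_j\le\frac{\|Q_jZ\|^2}{V_{\min}}\qquad\text{for all }j\in\mathcal J .$$

We never need the joint distribution of this family. Now define

$$G(j)=\frac{GC_p(j|\alpha)-Np}{t}-pk=\frac{T_j}{t}-p(k-k_j)+hpk_j.\tag{4}$$

The model $\hat j_\alpha$ minimizes $G$. The next lemma identifies what $G$ estimates (see Appendix A.3).

**Lemma 3.** *Assume A1, A2 and C1. Then $G(j)/\mathcal R_h(j)\xrightarrow{p}1$ for every $j\in\mathcal J$.*

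So the criterion acts as the risk with its variance term multiplied by $h$. In Case I this factor does not change the minimizer, and in Case II it tends to one. This gives the first theorem (see Appendix A.4).

**Theorem 1** (Y20, Theorem 1). *Under A1, A2 and H, the $GC_p$ criterion is asymptotically loss efficient.*

### 3.2. Asymptotic Mean Efficiency

To pass to expectations we need only uniform integrability. It comes from the inequality $GC_p(\hat j_\alpha|\alpha)\le GC_p(\omega|\alpha)$ (see Appendix A.5).

**Lemma 4.** *Assume A1, A2, H and $\alpha=O(e^{n/4})$. Then $E[\mathcal L(\hat j_\alpha)^2]=O(p^2)$.*

Assumption A3 serves only to guarantee this bound on $\alpha$, so the second theorem holds in a slightly stronger form (see Appendix A.6).

**Theorem 2** (Y20, Theorem 2, extended). *Under A1, A2, A3 and H, the $GC_p$ criterion is asymptotically mean efficient. The conclusion remains true if A3 is replaced by $\alpha=O(e^{n/4})$.*

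### 3.3. The High-dimensionality-adjusted Criterion

Conditions C1 and C3 involve no unknown parameters. The following is Corollary 1 of Y20 with A3 removed (see Appendix A.7).

**Corollary 1.** *Under A1, A2, C1 and C3, the $GC_p$ criterion is asymptotically loss and mean efficient.*

The $HEGC_p$ criterion of Y20 takes $\alpha=2t+\beta$, where $\beta>0$, $\sqrt p\,\beta\to\infty$ and $p\beta/n\to0$. It satisfies C1 and C3, so it has both properties however fast the signal grows.

## 4. An Example with Two Optimal Models

The argument of Y20 passes through a fixed model $j_0$ with $P(\hat j_{\rm LE}=j_0)\to1$ (Lemma 3 there). Such a model need not exist. Take

$$k=1,\qquad X=(1,\dots,1)',\qquad \Sigma_*=I_p,\qquad \Theta_*=(2^{-1/2},0,\dots,0),\qquad p=\lfloor n/2\rfloor .$$

Assumptions A1–A3 hold, and H holds with $\alpha=4$. Here $\mathcal L(\emptyset)=n/2$ and $\mathcal L(\{1\})\sim\chi^2_p$. By the central limit theorem, each of the two models is loss optimal with probability tending to $1/2$.

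The strict inequalities (A.7) and (A.13) of Y20 tacitly exclude such ties. The theorems are nevertheless true as stated there, because in Case II our proof compares only the values of the loss and never identifies the selected model.

## Appendix

## A. Proofs of Lemmas and Theorems

Throughout, $n$ is sufficiently large, and we use freely that $\mathcal J$ is a fixed finite set.

### A.1. Proof of Lemma 1

(1) For $a\in j_*$, put

$$s_a=\theta_a'\Sigma_*^{-1}\theta_a=\max_{v\in\mathbb R^p}\,(2v'\theta_a-v'\Sigma_*v)>0 .$$

Restricting the last coordinate of $v$ to zero shows that $s_a$ is nondecreasing in $p$. In particular, it is bounded away from zero.

Given $j\in\mathcal J_-$, choose $a\in j_*\setminus j$. The columns of $P_jM$ are combinations of those of $X_j$, so $M-P_jM=XB$ for a matrix $B$ whose $a$th row is $\theta_a'\Sigma_*^{-1/2}$. Hence

$$b_j\ge\lambda_{\min}(X'X)\,s_a,\tag{A.1}$$

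and A2 gives $b_j\ge cn$. The bounds on the risks follow because $k_j\ge1$ for $j\in\mathcal J_+$ and $p<n$.

(2) Suppose that $\xi_*=\emptyset$ or $c_0=0$. Then either $p/n\to0$, or else $p\to\infty$ and every $s_a\to\infty$. Either way, (A.1) gives

$$p/b_j\to0\qquad(j\in\mathcal J_-).\tag{A.2}$$

Since $t$ is bounded, C2 now yields Case I, and C1 holds by assumption.

Otherwise $c_0>0$ and C3 holds. Then $p\to\infty$ and $\alpha\to2/(1-c_0)$, so $h\to1$. This is Case II, which implies C1. ∎

### A.2. Proof of Lemma 2

Write $W=Z'(I_n-P_\omega)Z=A'A$, where $A$ is an $N\times p$ standard normal matrix independent of $P_\omega Z$. The reciprocal of $(W^{-1})_{11}$ is the squared distance from the first column of $A$ to the span of the other $p-1$ columns, so it is distributed as $\chi^2_m$. By rotation invariance, $\|z\|^2/(z'W^{-1}z)\sim\chi^2_m$ for every fixed $z\ne0$.

For each $j$, take an orthonormal basis $u_{j,1},\dots,u_{j,k-k_j}$ of the range of $Q_j$, and put $z_{j,i}=Z'u_{j,i}$. These vectors are almost surely nonzero. They are functions of $P_\omega Z$, hence independent of $W$. Conditioning on them gives

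$$V_{j,i}:=\frac{\|z_{j,i}\|^2}{N\,z_{j,i}'W^{-1}z_{j,i}}\sim\frac{\chi^2_m}{N}.$$

The lemma follows from

$$T_j=N\operatorname{tr}(Z'Q_jZW^{-1})=\sum_i\frac{\|z_{j,i}\|^2}{V_{j,i}},\qquad \|Q_jZ\|^2=\sum_i\|z_{j,i}\|^2.\qquad∎$$

### A.3. Proof of Lemma 3

The variable $t\chi^2_m/N$ has mean $1+O(n^{-1})$ and variance $O(n^{-1})$. So $tV_{\min}$ and $tV_{\max}$ are both $1+O_p(n^{-1/2})$, and Lemma 2 gives

$$T_j/t=\{1+O_p(n^{-1/2})\}\,\|Q_jZ\|^2 .$$

The variable $\|Q_jZ\|^2$ is noncentral chi-square, with mean $b_j+p(k-k_j)$ and variance $4b_j+2p(k-k_j)$. Substituting into (4) and using $p/\sqrt n\le\sqrt p$, we obtain

$$G(j)-\mathcal R_h(j)=O_p\big(\sqrt p+\sqrt{b_j}+b_j/\sqrt n\big).$$

By C1, $h>0$ and $\sqrt p=o(\min(cn,hp))$, so $\sqrt p=o(\mathcal R_h(j))$ by Lemma 1(1). The other two terms vanish for $j\in\mathcal J_+$. For $j\in\mathcal J_-$ they are $o(b_j)$, and $b_j\le\mathcal R_h(j)$. ∎

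### A.4. Proof of Theorem 1

We prove both of

$$\frac{\mathcal L(\hat j_\alpha)}{\mathcal L(\hat j_{\rm LE})}\xrightarrow{p}1,\qquad\frac{\mathcal L(j_{\rm ME})}{\mathcal L(\hat j_{\rm LE})}\xrightarrow{p}1.\tag{A.3}$$

The first is the theorem, and the second is used in Appendix A.6.

Suppose that $g>0$, that $f(j)/g(j)\xrightarrow{p}1$ for all $j\in\mathcal J$, and that $\hat j$ minimizes $f$. Then

$$g(\hat j)\big/\min_j g(j)\xrightarrow{p}1.\tag{A.4}$$

Indeed, when all the ratios are within $\eta$ of one, $(1-\eta)g(\hat j)\le f(\hat j)\le f(j)\le(1+\eta)g(j)$ for every $j$.

*Case I.* By C1, both $w=1$ and $w=h$ lie in $(0,\alpha]$. For either value,

$$\frac{\mathcal R_w(j)}{\mathcal R_w(j_*)}=\frac{k_j}{k_{j_*}}\ge1+\frac1k\quad(j\supsetneq j_*),\qquad\frac{\mathcal R_w(j)}{\mathcal R_w(j_*)}\ge\frac{b_j}{\alpha pk}\to\infty\quad(j\in\mathcal J_-).$$

Taking $w=1$ gives $j_{\rm ME}=j_*$. Taking $w=h$ gives $P(\hat j_\alpha=j_*)\to1$, by Lemma 3 and (A.4) with $(f,g)=(G,\mathcal R_h)$.

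For $j\in\mathcal J_+$ we always have $\mathcal L(j)\ge\mathcal L(j_*)$. For $j\in\mathcal J_-$ we have $\mathcal L(j)/p\ge b_j/p\to\infty$, whereas $\mathcal L(j_*)/p=O_p(1)$. So $j_*$ also minimizes $\mathcal L$ with probability tending to one, and (A.3) follows.

*Case II.* Since $h\to1$, we have $\mathcal R_h(j)/\mathcal R(j)\to1$. Since $\operatorname{Var}[\mathcal L(j)]=2pk_j$, $\mathcal R(j)\ge cp$ and $p\to\infty$, we have $\mathcal L(j)/\mathcal R(j)\xrightarrow{p}1$. By Lemma 3, (A.4) therefore applies to both $(f,g)=(G,\mathcal L)$ and $(f,g)=(\mathcal R,\mathcal L)$. This is (A.3). ∎

### A.5. Proof of Lemma 4

Write $\hat j=\hat j_\alpha$, $U=\|P_\omega\mathcal E\|^2\sim\chi^2_{pk}$ and $D=(V_{\max}-4)_+$, where $x_+=\max(x,0)$. Since $T_\omega=0$, comparing $\hat j$ with $\omega$ in (3) gives $T_{\hat j}\le k\alpha p$. By Lemma 2,

$$b_{\hat j}\le2\|Q_{\hat j}Z\|^2+2\|Q_{\hat j}\mathcal E\|^2\le2V_{\max}T_{\hat j}+2U\le8k\alpha p+2k\alpha pD+2U .$$

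There is a constant $K\ge0$ such that $8k\alpha p\le Kp+b_j/2$ for all $j\in\mathcal J_-$. In Case I we may take $K=0$, and in Case II $\alpha$ is bounded. Hence

$$b_{\hat j}\le2Kp+4k\alpha pD+4U$$

when $\hat j\in\mathcal J_-$. The same bound is trivial when $\hat j\in\mathcal J_+$. As $\mathcal L(\hat j)\le b_{\hat j}+U$,

$$\mathcal L(\hat j)/p\le2K+4k\alpha D+5U/p.\tag{A.5}$$

We have $E[(U/p)^2]\le k^2+2k$. To bound $D$, use $x_+^2\le e^x$, $N\ge4$ and $m\le N$:

$$E\big[(\chi_m^2/N-4)_+^2\big]\le E\big[(\chi_m^2/4-N)_+^2\big]\le E\big[e^{\chi_m^2/4-N}\big]=2^{m/2}e^{-N}\le e^{-N/2}.$$

Thus $E[(\alpha D)^2]\le k2^k\alpha^2e^{-N/2}=O(1)$. Every term on the right of (A.5) therefore has a bounded second moment. ∎

### A.6. Proof of Theorem 2

We first check that A3 implies $\alpha=O(e^{n/4})$. In Case II, $\alpha$ is bounded. In Case I, $\alpha=o(b_\emptyset)$, and $b_\emptyset=\operatorname{tr}(X_*'X_*\Theta_*\Sigma_*^{-1}\Theta_*')=O(n^{1+\epsilon})$. So Lemma 4 applies under either hypothesis.

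Put

$$\Delta=\{\mathcal L(\hat j_\alpha)-\mathcal L(j_{\rm ME})\}/p .$$

Since $b_{j_{\rm ME}}\le\mathcal R(j_{\rm ME})\le\mathcal R(\omega)=pk$, we have $\mathcal L(j_{\rm ME})/p\le k+U/p$, with $U$ as in Appendix A.5. Together with (A.3), this bound gives $\Delta\xrightarrow{p}0$. Together with Lemma 4, it gives $E[\Delta^2]=O(1)$. So $\Delta$ is uniformly integrable and $E|\Delta|\to0$. Finally, $\mathcal R(j_{\rm ME})\ge cp$ yields

$$\left|\frac{E[\mathcal L(\hat j_\alpha)]}{\mathcal R(j_{\rm ME})}-1\right|\le\frac{E|\Delta|}{c}\to0.\qquad∎$$

### A.7. Proof of Corollary 1

If $c_0=0$, then C3 gives $p(\alpha-t)=o(n)$, so C2 holds by Lemma 1(1). If $c_0>0$ and $\xi_*=\emptyset$, then $\alpha$ is bounded by C3, so C2 holds by (A.2), whose proof used no condition on $\alpha$. Thus C1 and C3 imply H. Condition C3 also gives $\alpha=O(n)$, so Theorems 1 and 2 apply without A3. ∎
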